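# A Debiased Huber LASSO Estimator for Bernoulli Design Matrices with Vanishing Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for single elements of a sparse signal are commonly obtained by debiasing the LASSO. Zantye, Rajwade and Srivastava recently extended this method to $n\times p$ design matrices with non-zero mean, such as Bernoulli($\theta$) pooling matrices. Their normal limit needs $n\gg s^2\log^2p$ for an $s$-sparse signal, and it does not allow $\theta\to0$. We analyze a debiased LASSO with an intercept and the Huber loss, for i.i.d. Bernoulli($\theta$) elements and independent noise with finite variance and a sufficiently regular density. Put $d=n\theta(1-\theta)$ and $L=\log(e+p/n)$. If $n\ge CsL$ and $d\ge CL$, each studentized coordinate is within $O(L/\sqrt d)$ of the standard normal law in bounded Lipschitz distance, for arbitrary signal amplitudes. The error is $O(1/\sqrt d)$ if that coordinate is left unpenalized. For $p=O(n)$ and $s\le cn$, normality therefore holds if and only if $d\to\infty$, and the rate $d^{-1/2}$ is optimal in the worst case. This range includes matrices with many empty columns, for which uniform sparse recovery is impossible. All probabilities are over both the matrix and the noise.

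## 1 INTRODUCTION

Consider the estimation of a sparse vector $x^*\in\mathbb R^p$ from measurements
$$z=Bx^*+\eta,\tag{1}$$
where $B$ is an $n\times p$ design matrix with rows $b_{i\cdot}$ and columns $b_{\cdot j}$, and $\eta$ is noise. If $x^*$ is $s$-sparse and $B$ satisfies the restricted eigenvalue condition (REC), the LASSO estimates $x^*$ accurately [Bickel et al., 2009]. Its coordinates are biased, however, and do not directly give confidence intervals.

**Normal limits for the debiased LASSO:** Zhang and Zhang [2014], van de Geer et al. [2014] and Javanmard and Montanari [2014] correct the LASSO by a linear function of its residual, and obtain normal limits when $n\gg s^2\log^2p$. Voltarelli and Oliveira [2026] allow heavier tails under a slightly stronger sparsity condition.

For Gaussian designs with known covariance, the requirement drops to $n\gg s\log^2p$ [Javanmard and Montanari, 2018], and to $n\gg s\log(p/s)$ after a degrees-of-freedom adjustment [Bellec and Zhang, 2022]. Bellec and Zhang [2023] and Celentano et al. [2023] treat Gaussian designs with $p\asymp n$, and Bellec et al. [2022] do so for robust losses. For non-Gaussian designs with $p\asymp n$, Han and Shen [2023] prove normality on average over the coordinates, assuming independent elements with bounded standardized moments. Liu [2026] proves a stability formula for most coordinates under sub-Gaussian designs, and leaves the distributional limit open.

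**The sparse binary matrix problem:** Pooled testing uses binary matrices, whose elements have non-zero mean [Ghosh et al., 2021]. For Bernoulli($\theta$) matrices with constant $\theta$ and Poisson–Gauss noise, Abdalla and Kur [2025] obtain normality for $n\gg s\log^2p$ by splitting the sample. Zantye et al. [2026] center the matrix by subtracting randomly paired rows, and average the debiased estimates over $K$ pairings. Their Theorem 1, which we set out to improve, gives a normal limit for sub-Gaussian rows, Gaussian noise and $n\gg s^2\log^2p$.

None of these results covers $\theta\to0$, because a standardized Bernoulli variable has fourth moment of order $1/\theta$. This case matters in practice, since a sample can be divided among only a few pools. Write $d=n\theta(1-\theta)$, which for small $\theta$ is about the number of pools per sample. Sparse recovery is known to succeed when $d\gtrsim\log p$ and $n\gtrsim s\log(ep/s)$ [Abdalla, 2022]. For $d\ll\log p$ and $\theta\le1/2$, many columns are empty, the REC fails, and the estimation error can be arbitrarily large.

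In this paper, we show that inference on a fixed coordinate remains possible below that barrier. Let $L=\log(e+p/n)$. For i.i.d. Bernoulli elements and noise satisfying condition (N) below, we prove the following for a debiased Huber LASSO.

1. If $n\gtrsim sL$ and $d\gtrsim L$, the normal approximation error is $O(L/\sqrt d)$ for a penalized coordinate and $O(1/\sqrt d)$ for an unpenalized one. There is no sample splitting and no bound on the signal amplitudes.
2. For any fixed $\varepsilon>0$, with constants depending on $\varepsilon$, the squared standard error is at most $(1+\varepsilon)\sigma^2/d$ with high probability. Here $\sigma^2$ bounds the second moment of the noise.
3. For $p=O(n)$ and $s\le cn$, the condition $d\to\infty$ is necessary and sufficient for normality, and the worst-case rate $d^{-1/2}$ cannot be improved.

The first two results also hold for i.i.d. elements from any fixed non-degenerate sub-Gaussian law.

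## 2 DEBIASING LASSO USING AN INTERCEPT AND CLIPPED RESIDUALS

The signal is deterministic, and $\eta$ is independent of $B$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. We use the following two conditions.

**(N)** The $\eta_i$ are independent, with densities $e^{-V_i}$, where $V_i\in C^2(\mathbb R)$. For some $0<\sigma_0\le\sigma$, we have $V_i''\le\sigma_0^{-2}$ and $\mathbb E\eta_i^2\le\sigma^2$.

Gaussian noise satisfies (N) with $\sigma_0=\sigma$. The condition also allows logistic noise, Student noise with finite variance, and Gaussian noise plus any independent variable of finite variance.

**(D)** A matrix element $b$ has mean $\theta$ and variance $v>0$, and $a=b-\theta$ satisfies $\mathbb E[a^2e^{a^2}]\le3v$. We put $d:=nv$.

Every Bernoulli law satisfies (D), however small $\theta$ is. So does every non-degenerate sub-Gaussian law, after rescaling by a constant.

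### 2.1 PROPOSED APPROACH: THE HUBER LASSO WITH AN INTERCEPT

Let $\rho$ be the Huber loss with threshold $M$. Thus $\rho(t)=t^2/2$ for $|t|\le M$, and $\rho(t)=M|t|-M^2/2$ otherwise. For deterministic $\lambda_k\ge0$, let $(\hat\mu,\hat x)$ be any measurable minimizer of
$$\sum_{i=1}^n\rho(z_i-\mu-b_{i\cdot}x)+\sum_{k=1}^p\lambda_k|x_k|.\tag{2}$$
The intercept $\mu$ absorbs the mean of $B$. Define the clipped residual $r$ by $r_i=\rho'(z_i-\hat\mu-b_{i\cdot}\hat x)$. With $I=\{i:|r_i|<M\}$ and $\mathcal A=\{k:|b_{\cdot k}^\top r|=\lambda_k\}$, the residual degrees of freedom are
$$\nu=|I|-\operatorname{rank}[\,\mathbf 1_I,\ B_{I,\mathcal A}\,].$$
Let $\hat v_j=n^{-1}\sum_i(b_{ij}-\bar b_j)^2$, where $\bar b_j$ is the mean of column $j$. The debiased estimate and its standard error are
$$\hat x_{d,j}=\hat x_j+\frac{b_{\cdot j}^\top r}{\hat v_j\nu},\qquad\hat\tau_j=\frac{\|r\|}{\nu\sqrt{\hat v_j}},\tag{3}$$
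with $\hat\tau_j=\infty$ if $\hat v_j\nu=0$. Corrections of this form are due to Bellec et al. [2022] for Gaussian designs. When no residual is clipped, (3) is the usual degrees-of-freedom adjusted debiased LASSO on centered data.

We write the studentized error $(\hat x_{d,j}-x_j^*)/\hat\tau_j$ as
$$T_j=\frac{\hat v_j\nu(\hat x_j-x_j^*)+b_{\cdot j}^\top r}{\sqrt{\hat v_j}\,\|r\|},\tag{4}$$
and set $T_j=0$ if this denominator vanishes. For $Z\sim\mathcal N(0,1)$, we measure accuracy by the bounded Lipschitz distance
$$\Delta(T)=\sup\{|\mathbb Ef(T)-\mathbb Ef(Z)|:\ \|f\|_\infty\le1,\ \operatorname{Lip}(f)\le1\}.$$
Smoothing an indicator gives $\sup_t|P(T\le t)-\Phi(t)|\le2\sqrt{\Delta(T)}$, where $\Phi$ is the standard normal distribution function.

By the *problem without item $j$* we mean (2) with column $j$ deleted and with response $z-x_j^*b_{\cdot j}$. Let $\nu_{-j}$ be its residual degrees of freedom. Our first result, proved in Appendix S.5.2, reduces normality to a lower bound on $\nu_{-j}$.

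**Lemma 1** *Assume (N). Let column $j$ have i.i.d. elements satisfying (D) and be independent of the other columns, which may be arbitrary. Let $M\ge\sigma_0$ and $\Gamma=(M+\lambda_j/\sqrt d)/\sigma_0$. Then, for every $p$, every $x^*$ and all penalties,*
$$\Delta(T_j)\le\frac{C\,\Gamma^2}{\sqrt d}+4P(\nu_{-j}<n/2),$$
*where $C$ is an absolute constant.*

**Remarks on Lemma 1:**

1. The bound involves neither the sparsity of $x^*$ nor the error $\hat x-x^*$.
2. The proof leaves out one column, as in El Karoui et al. [2013], Javanmard and Montanari [2018] and Liu [2026]. Its leading term is a distilled statistic in the sense of Liu et al. [2022].
3. To control the remainder, we use the fact that a small multiple of column $j$ is hard to detect under the noise. This is related in spirit to the information bounds of Russo and Zou [2016]. It removes the need to track changes of the active set.

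We now choose the penalties. Fix a possibly empty set $F\subseteq\{1,\dots,p\}$ of unpenalized coordinates, and put
$$L=\log(e+p/n),\qquad\lambda=AM\sqrt{dL},\qquad\lambda_k=\lambda\,1\{k\notin F\}.\tag{5}$$
We measure sparsity in the capped-$\ell_1$ sense used by Zhang and Zhang [2014]:
$$s:=|F|+\sum_{k=1}^p\min\Big\{1,\frac{|x_k^*|}{\sigma\sqrt{L/d}}\Big\}\le|F|+\|x^*\|_0.$$
Call $B$ *admissible* if its elements are i.i.d. and either

- (i) they are Bernoulli($\theta$), for any $\theta\in(0,1)$; or
- (ii) they satisfy (D) with $v\ge v_0$, for a fixed $v_0>0$.

Constants may depend on $v_0$ in case (ii). In case (i) they do not depend on $\theta$. The next lemma is proved in Appendix S.5.3.

**Lemma 2** *Let $B$ be admissible, assume (N), and let $M\ge\sigma$. For each $\delta\in(0,1/5]$ and each $A\ge A_0(\delta)$ there are $c,C>0$, depending on $\delta$ and $A$, with the following property. If*
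$$sL\le cn\quad\text{and}\quad L\le cd,\tag{6}$$
*then with probability at least $1-C/d$,*
$$\|r\|^2\le n(\sigma^2+60\delta M^2),\qquad\nu\ge n(1-\sigma^2/M^2-62\delta).$$
*The same bounds hold for the problem without item $j$.*

**Remarks on Lemma 2:**

1. For $\theta\le1/2$ and $d\le\frac18\log p$, the expected number of empty columns is at least $\sqrt p$. So the lemma cannot be derived from the REC or from a bound on $\|\hat x-x^*\|$.
2. We instead test the optimality conditions against a clipped copy of $\hat x-x^*$. Its largest coordinates are handled by a unique-neighbour count, an idea from expander-based recovery [Berinde et al., 2008].

Together the two lemmas give our main result, proved in Appendix S.5.4.

**Theorem 1** *Let $B$ be admissible and assume (N). Fix $\varepsilon\in(0,1)$. Let $M=A_1\sigma$ with $A_1$ sufficiently large given $\varepsilon$, and use (5) with $A$ sufficiently large given $\varepsilon$ and $A_1$. There are $c,C>0$, depending only on $\varepsilon,A_1,A$ and $\sigma/\sigma_0$, such that under (6), for every $j$,*
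$$\Delta(T_j)\le\begin{cases}C/\sqrt d,&j\in F,\\ CL/\sqrt d,&j\notin F,\end{cases}\qquad P\Big(\hat\tau_j^2>(1+\varepsilon)\frac{\sigma^2}{d}\Big)\le\frac Cd.$$

**Remarks on Theorem 1:**

1. Whenever the first bound tends to zero, the interval $\hat x_{d,j}\pm\Phi^{-1}(1-\alpha/2)\hat\tau_j$ has coverage tending to $1-\alpha$, uniformly over signals satisfying (6). Coverage is for a fixed $j$ and is averaged over $B$ and $\eta$.
2. For $1\le s\le\min(n,p)$ we have $L\le2\log(ep/s)$. The first condition in (6) thus holds at the usual compressed sensing sample size $n\gtrsim s\log(ep/s)$.
3. With $F=\emptyset$, one fit serves all coordinates, and the error vanishes if $d\gg L^2$. With $F=\{j\}$, it vanishes under (6) as soon as $d\to\infty$.
4. Suppose the noise is $\mathcal N(0,\sigma^2)$ and the support, of size $s_0$, is known. The Fisher information is then $n(v\,\mathrm{Id}+\theta^2\mathbf 1\mathbf 1^\top)/\sigma^2$. The diagonal elements of its inverse are at least $(1-1/s_0)\sigma^2/d$. For large $s_0$, our variance bound is therefore within a factor of about $1+\varepsilon$ of this oracle bound.

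### 2.2 A BASELINE: AVERAGING OVER RANDOM PAIRINGS OF ROWS

We compare Theorem 1 with the estimator of Zantye et al. [2026], for Gaussian noise and i.i.d. elements from a fixed law. Let $n$ be even and $K$ fixed, and let their slackness parameter tend to zero. Write $a_i=b_{ij}-\theta$, and let $\pi_k(i)$ be the partner of row $i$ in the $k$th pairing.

Each differenced column has squared norm $d(1+o_P(1))$. To first order, the noise term of their estimate is therefore
$$\frac1d\sum_{i=1}^n\Big(a_i-\frac1K\sum_{k=1}^Ka_{\pi_k(i)}\Big)\eta_i.$$
All but $O_P(1)$ rows have $K$ distinct partners, so its conditional variance is $(1+1/K+o_P(1))\sigma^2/d$.

In their regime $n\gg s^2\log^2p$, condition (6) holds and $L/\sqrt d\to0$. Theorem 1 with $F=\emptyset$ and $\varepsilon<1/K$ then gives asymptotically shorter intervals from a single fit.

Our assumptions are narrower in one respect. Their theorem is stated for rows whose elements may be dependent, while Theorem 1 requires independent elements.

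## 3 SHARPNESS RESULTS

The dependence on $d$ in Theorem 1 cannot be removed. The following result is proved in Appendix S.5.5.

**Theorem 2** *Let $B$ have i.i.d. Bernoulli($\theta$) elements.*

*(a) We always have $\Delta(T_j)\ge e^{-8d}/2$. If $\theta\le1/2$, then any confidence interval for $x_j^*$ with coverage at least $1-\alpha$ for all signals supported on $\{j\}$ is unbounded, under each such signal, with probability at least $e^{-4d}-\alpha$.*

*(b) There is a centered noise law satisfying (N) for which the following holds. Take $p=1$, $x^*=0$ and $F=\emptyset$, with $A_1$ sufficiently large and $A\ge2$. Let $n\to\infty$ and $\theta\to0$ with $d$ fixed. Then*
$$\liminf_{d\to\infty}\ \sqrt d\,\liminf_{n\to\infty}\Delta(T_1)>0.$$

When $p/n$ is bounded, so is $L$. Theorems 1 and 2 then give a sharp threshold.

**Corollary 1** *Fix $\gamma>0$ and the constants of Theorem 1, including $\sigma/\sigma_0$. There is $c'>0$ such that the following holds along any sequence of Bernoulli designs with $p\le\gamma n$, $\|x^*\|_0\le c'n$, $F=\emptyset$ and noise satisfying (N):*
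$$T_j\xrightarrow{\ \mathcal L\ }\mathcal N(0,1)\quad\Longleftrightarrow\quad n\theta(1-\theta)\to\infty.$$
*Moreover, $\Delta(T_j)=O(d^{-1/2})$.*

## 4 CONCLUSION

We have shown that the debiased Huber LASSO is approximately normal for i.i.d. Bernoulli matrices of vanishing density, under (N) and (6). When $p=O(n)$, it is enough that each sample enters a diverging number of pools on average, even if many samples are never tested. We have not optimized the constants, and the tuning uses $v$ and a bound on the noise level. Open questions include whether $d\gtrsim L$ can be weakened when $p\gg n$, and whether the results extend to pools of fixed size, which make the columns dependent.

# Appendix

## S.5 PROOFS OF THEORETICAL RESULTS

We divide $z,x^*,\eta,\sigma,M$ and the $\lambda_k$ by $\sigma_0$, and so assume $\sigma_0=1$. Auxiliary notation is local to each proof.

From (D), $e^{a^2}\ge1+a^2$ and $|a|\le a^2+1/4$, we obtain
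$$\mathbb Ea^4\le2v,\quad v\le2,\quad\mathbb E|a|^3\le\sqrt2\,v,\quad\mathbb Ee^{ta}\le1+\tfrac{t^2}2\mathbb E[a^2e^{|a|}]\le e^{2vt^2}\ \ (|t|\le1).\tag{S.1}$$
In particular, $n\ge d/2$.

### S.5.1 BASIC LEMMAS

The first lemma is the standard dual description of the LASSO [Tibshirani and Taylor, 2012], adapted to (2).

**Lemma SL.3** *We have $r=\Pi(z)$, where $\Pi$ is the Euclidean projection onto the polytope*
$$\mathcal P=\{w:\ \mathbf 1^\top w=0,\ \|w\|_\infty\le M,\ |b_{\cdot k}^\top w|\le\lambda_k\text{ for all }k\}.$$
*The map $\Pi$ is monotone, 1-Lipschitz and unchanged by adding multiples of $\mathbf 1$ to its argument. At almost every $z$, its Jacobian is an orthogonal projector of trace $\nu$.*

**Proof.** The optimality conditions for (2) say that $r\in\mathcal P$, and that $b_{\cdot k}^\top r=\lambda_k\operatorname{sign}\hat x_k$ whenever $\hat x_k\ne0$. Also $z-r=\hat\mu\mathbf 1+B\hat x+o$, where $o_i=0$ unless $|r_i|=M$, and $o_ir_i\ge0$. Hence $z-r$ lies in the normal cone of $\mathcal P$ at $r$, which means $r=\Pi(z)$.

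The preimages of the relative interiors of the faces of $\mathcal P$ form a finite partition of $\mathbb R^n$ into convex sets. In the interior of each, $\Pi$ projects onto the affine hull of the face. The dimension of that face is $n$ minus the rank of the active constraints, which equals $\nu$. ∎

The next lemma extends the second-order Stein formula [Stein, 1981; Bellec and Zhang, 2021] to noise satisfying (N). Put $\psi_i=V_i'(\eta_i)$.

**Lemma SL.4** *(a) We have $\mathbb Ee^{t\psi_i}\le e^{t^2/2}$ for all $t$. Hence $\mathbb E\psi_i^2\le1$ and $\mathbb E\psi_i^4\le C$.*

*(b) If $M\ge1$ and $G:\mathbb R^n\to[-M,M]^n$ is 1-Lipschitz, then*
$$\mathbb E\big(\psi^\top G(\eta)-\operatorname{div}G(\eta)\big)^2\le2nM^2.$$

**Proof.** For (a), use $V_i(y-t)\le V_i(y)-tV_i'(y)+t^2/2$ in the identity $\int e^{-V_i(y-t)}dy=1$.

For (b), first let $G$ be smooth with compact support, and put $W=\psi^\top G-\operatorname{div}G$. Two integrations by parts give
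$$\mathbb EW^2=\mathbb E[G^\top\nabla W]=\mathbb E\Big[\sum_iV_i''G_i^2+\sum_{i,l}\partial_lG_i\,\partial_iG_l\Big]\le\mathbb E\|G\|^2+\mathbb E\|\nabla G\|_{\rm Frob}^2.$$
Mollification, cutoff and Fatou's lemma extend this inequality to bounded Lipschitz maps. The right side is at most $nM^2+n$. ∎

**Lemma SL.5** *Let $a\in\mathbb R^n$ have i.i.d. centered elements as in (D), independent of $\eta$. Fix $|t|\le1/2$. If an orthogonal projector $J$ is a measurable function of $Y=\eta-ta$, then*
$$\|a^\top Ja-v\operatorname{tr}J\|_{L^2}\le C(\sqrt d+d|t|).$$

**Proof.** Let $f=e^{-V_i}$. Since $V_i''\le1$, we have $f(y+u)^2\le e^{u^2}f(y)f(y+2u)$. Therefore
$$\int\frac{f(y+u)^2}{f(y)}\,dy\le e^{u^2}.$$
The density of $Y_i$ is $\bar f(y)=\mathbb Ef(y+ta_i)$. Let $a_i'$ be an independent copy of $a_i$. For square-integrable $G(a_i)$, the Cauchy–Schwarz inequality, followed by Jensen's inequality for $1/\bar f$, gives
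$$\begin{aligned}\operatorname{Var}\mathbb E[G(a_i)\mid Y_i]&\le\operatorname{Var}G(a_i)\Big(\mathbb E\!\int\frac{f(y+ta_i)^2}{\bar f(y)}dy-1\Big)\\&\le\operatorname{Var}G(a_i)\big(\mathbb Ee^{t^2(a_i-a_i')^2}-1\big).\end{aligned}$$
By (D), $\mathbb Ee^{2t^2a_i^2}\le1+6t^2v$. The last factor is therefore at most $(1+6t^2v)^2-1\le30t^2v$.

Put $m_i=\mathbb E[a_i\mid Y_i]$ and $q_i=\mathbb E[a_i^2\mid Y_i]$. We obtain
$$\mathbb Em_i^2\le30t^2v^2,\qquad\mathbb E(q_i-v)^2\le60t^2v^2,\qquad\mathbb Em_i^4\le\mathbb Eq_i^2\le2v.$$
The $m_i$ are independent, so $\big\|\,\|m\|^2\big\|_{L^2}\le30d|t|+\sqrt{2d}$.

Let $e=a-m$. Given $Y$, its elements are independent and centered, with variances at most $q_i$. Let $J^\circ$ be the off-diagonal part of $J$. Its operator norm is at most one. We have
$$a^\top Ja-v\operatorname{tr}J=\sum_iJ_{ii}(a_i^2-q_i)+\sum_iJ_{ii}(q_i-v)+m^\top J^\circ m+2m^\top J^\circ e+e^\top J^\circ e.$$
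We bound the five terms in order.

- The first has second moment at most $2d$, by conditional independence.
- The second has $L^2$ norm at most $8d|t|$, by the triangle inequality.
- The third is at most $\|m\|^2$ in absolute value.
- The fourth has conditional second moment at most $4\|m\|^2\max_iq_i\le2\|m\|^4+2\sum_iq_i^2$.
- The fifth has conditional second moment at most $2\sum_{i\ne l}J_{il}^2q_iq_l\le2\sum_iq_i^2$.

Since $\mathbb E\sum_iq_i^2\le2d$, the lemma follows. ∎

For the last basic lemma, let $B$ have i.i.d. elements satisfying (D), and let $L\ge\log(e+p/n)$. For deterministic $(f,\mu)\in\mathbb R^p\times\mathbb R$, define
$$w=Bf+\mu\mathbf 1,\qquad\mathfrak m=\mathbb E|w_1|,\qquad\mathcal N=\mathfrak m+\|f\|_\infty.$$
Thus $\mathfrak m$ and $\mathcal N$ are deterministic functions of $(f,\mu)$.

**Lemma SL.6** *(a) We have $\sqrt v\,\|f\|\le5\mathcal N$ and $\mathfrak m\ge v\|f\|_\infty/3$.*

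*(b) For each $\kappa\in(0,1)$ there are $K_\kappa,c_\kappa>0$ with the following property. If $d\ge K_\kappa^2L$ and $\chi\in[-1,1]^n$ is fixed, then with probability at least $1-2e^{-c_\kappa n}$, simultaneously for all $(f,\mu)$,*
$$\Big|\sum_i\chi_i(|w_i|-\mathfrak m)\Big|\le\kappa n\mathcal N+16K_\kappa\sqrt{dL}\,\|f\|_1.\tag{S.2}$$

**Proof.** Write $X=B-\theta\mathbf 1\mathbf 1^\top$ and $w=Xf+\mu'\mathbf 1$. Then $|\mu'|\le\mathfrak m$, so $U=(Xf)_1$ satisfies $\mathbb E|U|\le2\mathfrak m$.

(a) Put $\varsigma^2=v\|f\|^2$. By (S.1), $\mathbb EU^4\le3\varsigma^4+2\varsigma^2\|f\|_\infty^2$. If $\varsigma>\|f\|_\infty$, Hölder's inequality gives
$$\mathbb E|U|\ge\varsigma^3/(\mathbb EU^4)^{1/2}\ge\varsigma/\sqrt5.$$
This proves the first claim. For the second, Jensen's and Hölder's inequalities give $\mathbb E|U|\ge\|f\|_\infty\mathbb E|a|\ge\|f\|_\infty v/\sqrt2$.

(b) Write $K=K_\kappa\ge4$. Let $\mathcal H$ be the set of $(f,\mu)$ on which the right side of (S.2) is at most one. Let $\Xi$ be the supremum of the left side over $\mathcal H$. By homogeneity it suffices to bound $P(\Xi>1)$.

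The maps $y\mapsto\chi_i|y|$ are 1-Lipschitz and vanish at zero. Symmetrization and contraction [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12] therefore give, for independent uniform signs $\epsilon_i$ and any $u>0$,
$$\mathbb Ee^{u\Xi}\le\mathbb E\exp\Big(4u\sup_{\mathcal H}|\epsilon^\top w|\Big).\tag{S.3}$$

Put $g=X^\top\epsilon$ and $Y_l=\min(g_l^2/d,|g_l|)$. Given $\epsilon$, the $Y_l$ are independent, and (S.1) gives $P(Y_l\ge y\mid\epsilon)\le2e^{-y/8}$. Let $W=\sum_lY_l1\{Y_l>K^2L\}$. Integrating the tail and using $p\le ne^L$, we get
$$\mathbb E[e^{W/16}\mid\epsilon]\le\big(1+4e^{-K^2L/16}\big)^p\le\exp\big(4ne^{1-K^2/16}\big).$$

Let $\kappa_1=\kappa/400$. For $|y|\le1$ we have $|g_ly|\le\kappa_1dy^2+Y_l/\kappa_1$. Since $d\ge K^2L$, the inequality $Y_l>K^2L$ is equivalent to $|g_l|>K\sqrt{dL}$. Apply the bound with $y=f_l/\mathcal N$ to these coordinates, and use (a). This gives
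$$|\epsilon^\top w|\le K\sqrt{dL}\,\|f\|_1+\mathcal N\Big(25\kappa_1n+\Big|\sum_i\epsilon_i\Big|+W/\kappa_1\Big).$$
Consequently,
$$\sup_{\mathcal H}|\epsilon^\top w|\le\frac1{16}+\frac{|\sum_i\epsilon_i|+W/\kappa_1}{\kappa n}.$$

Take $u=\kappa\kappa_1n/64$, and choose $K$ so that $4ne^{1-K^2/16}\le u/4$. We also have
$$\mathbb E\exp\Big(\kappa_1\Big|\sum_i\epsilon_i\Big|/16\Big)\le2e^{n\kappa_1^2/512}\le2e^{u/4}.$$
So (S.3) is at most $2e^{3u/4}$, and $P(\Xi>1)\le2e^{-u/4}$. ∎

### S.5.2 PROOF OF LEMMA 1

Since $\Delta\le2$, we may assume $\sqrt d\ge\Gamma^2\ge1$. Put
$$a=b_{\cdot j}-\theta\mathbf 1,\qquad u=z-x_j^*b_{\cdot j},\qquad h=\hat x_j-x_j^*.$$
Let $R$ be the projection of Lemma SL.3 for the problem without item $j$. The pair $(R,u)$ is independent of $a$.

Fixing $x_j=\hat x_j$ in (2) shows that $r=R(u-ha)$. Define
$$\varphi(t)=a^\top R(u-ta),\qquad\xi=\varphi(0).$$
The function $\varphi$ is Lipschitz and non-increasing, and $|\varphi(h)|=|b_{\cdot j}^\top r|\le\lambda_j$.

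**Step 1: $\varphi$ is nearly linear.** Let $J_t$ be the Jacobian of $R$ at $u-ta$. Given $B$, this point has a density. By Fubini's theorem, $J_t$ therefore exists for almost every $t$, almost surely. Also $\operatorname{tr}J_0=\nu_{-j}$ almost surely. Put
$$W_t=\psi^\top R(u-ta)-\operatorname{tr}J_t,\qquad\hat W=\psi^\top r-\nu.$$
Lemma SL.4(b), applied given $B$, bounds their $L^2$ norms by $M\sqrt{2n}$. Since $R$ is 1-Lipschitz,
$$\begin{aligned}|\operatorname{tr}J_t-\nu_{-j}|&\le|W_t|+|W_0|+\|\psi\|\|a\||t|,\\|\nu-\nu_{-j}|&\le|\hat W|+|W_0|+\|\psi\|\|a\||h|.\end{aligned}\tag{S.4}$$
By independence, $\mathbb E\|\psi\|^2\|a\|^2\le nd$.

Given the other columns, $J_t$ is a function of $\eta-ta$. Hence Lemma SL.5 and (S.4) show that $D_t=a^\top J_ta-v\nu_{-j}$ satisfies
$$\|D_t\|_{L^2}\le C(M\sqrt d+d|t|),\qquad|t|\le1/2.\tag{S.5}$$
Moreover,
$$\varphi(t)=\xi-v\nu_{-j}t-\int_0^tD_y\,dy.\tag{S.6}$$

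**Step 2: locating $h$.** By (S.1) and $\|R(u)\|_\infty\le M$, we have $\mathbb E\exp(|\xi|/(M\sqrt d))\le2e^2$. Therefore
$$H:=4(|\xi|+\lambda_j+\sqrt d)/d\quad\text{satisfies}\quad\|H\|_{L^6}\le C\Gamma/\sqrt d.$$
Let $\mathcal E=\int_{|t|\le\min(H,1/2)}|D_t|\,dt$. The Cauchy–Schwarz inequality, (S.5) and Markov's inequality give
$$\mathbb E\mathcal E\le C\int_0^\infty(M\sqrt d+d\cdot t)\min\Big\{1,\Big(\frac{C\Gamma}{t\sqrt d}\Big)^3\Big\}\,\mathrm dt\le C\Gamma^2.$$
From $\hat v_j=\|a\|^2/n-(\mathbf 1^\top a/n)^2$ and (S.1), we also have
$$\|\hat v_j-v\|_{L^2}\le Cv/\sqrt d,\qquad\big\|H\|a\|\big\|_{L^2}\le C\Gamma.$$

Let $\mathcal G$ be the event on which
$$\begin{gathered}\nu_{-j}\ge n/2,\quad H\le1/2,\quad\mathcal E\le\sqrt d,\quad|W_0|\le n/4,\\\|\psi\|\le2\sqrt n,\quad|\hat v_j-v|\le v/2,\quad H\|a\|\le\sqrt n/16.\end{gathered}$$
By the inequalities of Markov and Chebyshev,
$$P(\mathcal G^c)\le P(\nu_{-j}<n/2)+C\Gamma^2/\sqrt d.$$

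On $\mathcal G$, (S.6) gives $\varphi(H)\le|\xi|-dH/2+\sqrt d<-\lambda_j$. Likewise $\varphi(-H)>\lambda_j$. Monotonicity now forces $|h|\le H$. On $\mathcal G$ we also have
$$\|R(u)\|\ge\frac{\nu_{-j}-|W_0|}{\|\psi\|}\ge\frac{\sqrt n}8,\qquad\|r-R(u)\|\le H\|a\|\le\frac{\|R(u)\|}2.\tag{S.7}$$

**Step 3: replacing $T_j$ by a weighted sum.** Let $Q$ be the numerator of (4). By (S.6),
$$Q-\xi=(\hat v_j-v)\nu h+v(\nu-\nu_{-j})h-\int_0^hD_t\,dt.$$
On $\mathcal G$, (S.4) therefore gives
$$|Q-\xi|\le n|\hat v_j-v|H+v(|\hat W|+|W_0|)H+v\|\psi\|\|a\|H^2+\mathcal E.$$
By the moment bounds above, each of the four terms has expectation at most $C\Gamma^2$.

Let $T^0=\xi/(\sqrt v\,\|R(u)\|)$, with $T^0=0$ if $R(u)=0$. Then $\mathbb E(T^0)^2\le1$. On $\mathcal G$, (S.7) gives
$$|T_j-T^0|\le\frac{C|Q-\xi|}{\sqrt d}+C|T^0|\Big(\frac{|\hat v_j-v|}v+\frac{H\|a\|}{\sqrt n}\Big).$$
Hence $\mathbb E[|T_j-T^0|1_{\mathcal G}]\le C\Gamma^2/\sqrt d$.

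**Step 4: the normal approximation.** We use the following bound [Chen et al., 2011, Chapter 3]. If $U_i$ are independent and centered, with variances summing to one, and $f$ is 1-Lipschitz, then
$$\Big|\mathbb Ef\Big(\sum_iU_i\Big)-\mathbb Ef(Z)\Big|\le C\sum_i\mathbb E|U_i|^3.$$
Apply it to $T^0$, given $\eta$ and the other columns. When $\|R(u)\|\ge\sqrt n/8$, the right side is at most
$$\frac{C\,\mathbb E|a_1|^3}{v^{3/2}}\cdot\frac M{\|R(u)\|}\le\frac{CM}{\sqrt d}.$$
By (S.7), the complementary event lies in $\mathcal G^c$. Together with Step 3, this gives $\Delta(T_j)\le C\Gamma^2/\sqrt d+4P(\mathcal G^c)$. ∎

### S.5.3 PROOF OF LEMMA 2

We use only $L\ge\log(e+p/n)$, so the proof also covers the problem without item $j$. In the Bernoulli case we may assume $\theta\le1/2$. Indeed, replacing $(B,x^*)$ by $(\mathbf 1\mathbf 1^\top-B,-x^*)$ shifts $z$ by a multiple of $\mathbf 1$ and leaves $\mathcal P$, $r$ and $\nu$ unchanged.

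Let $k=\min(p,\lfloor\delta^2/\theta\rfloor)$ in case (i), and $k=0$ in case (ii). We choose $\kappa$ in Step 4, depending only on $\delta$ and, in case (ii), on $v_0$. We then take $A$ large and finally $c$ small. Note that (6) forces $d\ge1/c$.

**Step 1: events of high probability.** For a set $G$ of $k$ columns, define
$$N_i=\sum_{l\in G}b_{il},\qquad\gamma_i=2\cdot1\{N_i=1\}-N_i,\qquad\chi_i=\begin{cases}\delta,&N_i=0,\\-1,&N_i\ge1.\end{cases}$$
Let $\mathcal T=\{i:N_i\ge1\}$ be the set of rows touched by $G$.

Suppose $k\ge1$. Then $P(N_i=1)\ge k\theta(1-\delta^2)\ge0.96k\theta$. By Chernoff's bounds, outside an event of probability $2e^{-kd/48}$,
$$\#\{i:N_i=1\}\ge\tfrac34nk\theta,\qquad\sum_iN_i\le\tfrac54nk\theta.$$
These inequalities imply
$$\sum_i\gamma_i\ge nk\theta/4,\qquad|\mathcal T|\le2\delta^2n,\qquad\sum_i\chi_i\ge\delta n/2.\tag{S.8}$$
For $k=0$, (S.8) is trivial.

If $1\le k<p$, then $k\ge\delta^2/(2\theta)$. In all cases the number of sets $G$ is thus at most $e^{k\ell}$, where $\ell=L+\log(4ed/\delta^2)$. We have $k\ell\le n\ell/d$, and $\ell/d$ is as small as we wish when $c$ is small.

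The vector $\chi$ depends only on the columns in $G$. We may therefore apply Lemma SL.6(b) to the remaining columns, given those in $G$. By a union bound, with probability at least $1-C/d$, every $G$ satisfies (S.8), and satisfies (S.2) for all $\mu$ and all $f$ vanishing on $G$.

By Chebyshev's inequality and $M\ge\sigma$, with probability at least $1-C/n$ we also have
$$\sum_i\rho(\eta_i)\le\frac{n\sigma^2}2+\delta nM^2,\quad\sum_i|\eta_i|\le2nM,\quad\sum_i|\eta_i|1\{|\eta_i|>M/\delta\}\le2\delta nM.\tag{S.9}$$
Put $c_i=M^2/2+2M|\eta_i|$. From (S.8) and (S.9), $\sum_{i\in\mathcal T}|\eta_i|\le4\delta nM$. It follows that
$$2\delta\sum_ic_i+2\sum_{i\in\mathcal T}c_i\le27\delta nM^2.\tag{S.10}$$
We work on these events from now on.

**Step 2: testing against the clipped error.** Let $h=\hat x-x^*$, and let $G$ index its $k$ largest elements in absolute value. Let $f$ equal $h$ outside $G$ and zero on $G$. Put
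$$t=\|f\|_\infty,\qquad g_l=\operatorname{sign}(h_l)\min(|h_l|,t),$$
and
$$y=Bh+\hat\mu\mathbf 1,\qquad q=Bg+\hat\mu\mathbf 1,\qquad w=Bf+\hat\mu\mathbf 1.$$
Then $-r_i=\rho'(y_i-\eta_i)$.

Let $S=F\cup\{l:|x_l^*|>\sigma\sqrt{L/d}\}$. Then $|S|\le s$, and
$$\lambda\|x^*_{S^c}\|_1\le AM\sigma sL\le\delta nM^2.$$
We always have $g_l\,b_{\cdot l}^\top r\ge-\lambda|g_l|$. If $l\notin S$ and $|h_l|>|x_l^*|$, then $\hat x_l$ has the sign of $h_l$, so $g_l\,b_{\cdot l}^\top r=\lambda|g_l|$. For the other $l\notin S$ we have $|g_l|\le|x_l^*|$. Since $\mathbf 1^\top r=0$, summing over $l$ gives
$$-r^\top q\le2\lambda\|g_S\|_1-\lambda\|g\|_1+2\delta nM^2.\tag{S.11}$$

**Step 3: a lower bound for each row.** By convexity, for every real $\alpha$,
$$\rho'(\alpha-\eta_i)\,\alpha\ge\rho(\alpha-\eta_i)-\rho(\eta_i)\ge M|\alpha|-c_i.\tag{S.12}$$

Suppose $N_i=0$, so that $y_i=q_i=w_i$. By (S.12) and $\rho\ge(\rho')^2/2$, the number $-r_iq_i$ is at least $r_i^2/2-\rho(\eta_i)$. It is also at least $M|w_i|-c_i$. Combine these with weights $1-\delta$ and $\delta$, and use $r_i^2/2\le c_i$. This gives
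$$-r_iq_i\ge r_i^2/2-\rho(\eta_i)+\delta M|w_i|-2\delta c_i.$$

For $N_i\ge1$, we claim that
$$-r_iq_i\ge M(t\gamma_i-|w_i|)-c_i.\tag{S.13}$$
If $N_i\ge2$ or $t=0$, this follows from $|q_i|\le|w_i|+tN_i$.

Otherwise, row $i$ meets exactly one $l\in G$, and by symmetry we may assume $h_l\ge t>0$. Then $y_i\ge q_i=w_i+t$. If $q_i\ge0$, monotonicity of $\rho'$ and (S.12) give $-r_iq_i\ge Mq_i-c_i$. If $q_i<0$, then $-r_iq_i\ge Mq_i$. Since $q_i\ge t-|w_i|$, (S.13) holds in both cases.

The right side of (S.13) is at least $r_i^2/2-\rho(\eta_i)+M(t\gamma_i-|w_i|)-2c_i$. Summing over all rows and using (S.10), we get
$$-r^\top q\ge\frac{\|r\|^2}2-\sum_i\rho(\eta_i)+M\Big(\sum_i\chi_i|w_i|+t\sum_i\gamma_i\Big)-27\delta nM^2.\tag{S.14}$$

**Step 4: the residual bound.** Evaluate $\mathfrak m$ and $\mathcal N=\mathfrak m+t$ at $(f,\hat\mu)$. We claim that, for a sufficiently small $\kappa$ depending only on $\delta$ (and $v_0$),
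$$\delta\mathfrak m/2+tk\theta/4\ge2\kappa\mathcal N.$$
There are three cases.

- If $t=0$, then $\mathcal N=\mathfrak m$.
- If $t>0$ and $k\ge1$, then $k<p$, so $k\theta\ge\delta^2/2$.
- If $t>0$ and $k=0$, then $v\ge\delta^2/2$ in case (i) and $v\ge v_0$ in case (ii). Lemma SL.6(a) gives $t\le3\mathfrak m/v$.

This proves the claim. Take $A\ge16K_\kappa$. By (S.2), (S.8) and $\|f\|_1\le\|g\|_1$,
$$M\Big(\sum_i\chi_i|w_i|+t\sum_i\gamma_i\Big)\ge\kappa nM\mathcal N-\lambda\|g\|_1.$$
Lemma SL.6(a) and $kv\le1$ give $\|g\|^2=\|f\|^2+kt^2\le26\mathcal N^2/v$. Hence, for small $c$,
$$2\lambda\|g_S\|_1\le2AM\sqrt{26\,nsL}\;\mathcal N\le\kappa nM\mathcal N.$$
Insert these two bounds into (S.14), and compare with (S.11). Using (S.9), we obtain
$$\|r\|^2\le2\sum_i\rho(\eta_i)+58\delta nM^2\le n(\sigma^2+60\delta M^2).$$

**Step 5: the degrees of freedom.** Let $m=\lceil\delta n\rceil$ and $X=B-\theta\mathbf 1\mathbf 1^\top$. Suppose $|\mathcal A\setminus F|\ge m$. Then some $\zeta\in\{0,\pm1\}^p$ with $m$ non-zero elements satisfies
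$$m\lambda=r^\top X\zeta\le M\max_{\omega\in\{\pm1\}^n}\omega^\top X\zeta.$$
For fixed $(\omega,\zeta)$, apply (S.1) with parameter $\sqrt{L/d}\le1$. This gives
$$P\big(\omega^\top X\zeta\ge mA\sqrt{dL}\big)\le e^{-(A-2)mL}.$$
The number of pairs is at most
$$2^n(2ep/m)^m\le\exp\{m(1/\delta+\log(2e/\delta)+L)\}.$$
For $A\ge A_0(\delta)$, it follows that $|\mathcal A\setminus F|\le\delta n$ with probability at least $1-e^{-\delta n}$.

At most $\|r\|^2/M^2$ rows lie outside $I$, and $1+|F|\le3cn\le\delta n$. Therefore
$$\nu\ge n-\|r\|^2/M^2-2\delta n\ge n(1-\sigma^2/M^2-62\delta).\qquad∎$$

### S.5.4 PROOF OF THEOREM 1

For $A_1$ sufficiently large, we can choose $\delta>0$ so that
$$1-A_1^{-2}-62\delta\ge\frac12,\qquad\frac{1+60\delta A_1^2}{(1-\delta)(1-A_1^{-2}-62\delta)^2}\le1+\varepsilon.$$
Let $A\ge A_0(\delta)$, and take $c$ from Lemma 2.

Lemma 2, applied to the problem without item $j$, gives $P(\nu_{-j}<n/2)\le C/d$. In Lemma 1 we have
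$$\Gamma=A_1(\sigma/\sigma_0)\big(1+A\sqrt L\,1\{j\notin F\}\big).$$
This proves the bound on $\Delta(T_j)$.

By Chebyshev's inequality, $\hat v_j\ge(1-\delta)v$ with probability at least $1-C/d$. Insert this and the bounds of Lemma 2 into $\hat\tau_j^2=\|r\|^2/(\hat v_j\nu^2)$. The result is at most $(1+\varepsilon)\sigma^2/d$. ∎

### S.5.5 PROOF OF THEOREM 2

**Part (a).** Put $\beta=e^{-4d}$. If $\theta\le1/2$, column $j$ is zero with probability $(1-\theta)^n\ge e^{-2n\theta}\ge\beta$. If $\theta>1/2$, the same bound holds for the column of ones. In both cases $P(T_j=0)\ge\beta$.

For $f(t)=(\beta-|t|)_+$, we have $\mathbb Ef(T_j)\ge\beta^2$ and $\mathbb Ef(Z)\le\beta^2/\sqrt{2\pi}$. Hence $\Delta(T_j)\ge\beta^2/2$.

When column $j$ is zero, the data do not depend on $x_j^*$. Let $x_j^*\to\infty$ in the coverage requirement. This shows that the column is zero and the interval is bounded with probability at most $\alpha$. The second claim follows.

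**Part (b).** Let each $\eta_i$ be a standard normal variable plus an independent centered Bernoulli($1/4$) variable. This law satisfies (N) with $\sigma_0=1$, since its density times $e^{y^2/2}$ is log-convex. Its third moment is positive.

Let $\mu_0$ be the unique root of $\mathbb E\rho'(\eta_1-\mu_0)=0$. Let $U_i$ be $\rho'(\eta_i-\mu_0)$ divided by its standard deviation. As $M\to\infty$ we have $\mu_0\to0$. By dominated convergence, $\kappa_3:=\mathbb EU_1^3>0$ for all sufficiently large $A_1$.

Take $f(t)=\max(-1,\min(t,1))$ and $N=\sum_ib_{i1}$. In the notation of S.5.2, put $T'=\xi/(\sqrt{\hat v_1}\|R(u)\|)$. We claim that $f(T_1)=f(T')$ almost surely when $0<N\le2d<n$.

- If $|\xi|<\lambda$, monotonicity of $\varphi$ and the optimality conditions give $\hat x_1=0$. Then $T_1=T'$.
- If $\xi\ge\lambda$, they give $\hat x_1\ge0$ and $b_{\cdot1}^\top r=\lambda$. Since $n\hat v_1\le N$, both $T_1$ and $T'$ are at least $\lambda/(M\sqrt N)\ge1$.
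- The case $\xi\le-\lambda$ is symmetric.

Here $R(u)_i=\rho'(\eta_i-\tilde\mu)$, where $\tilde\mu$ is the Huber location estimate of $\eta$. Let $n\to\infty$ with $d$ fixed. The law of large numbers and monotonicity give $\tilde\mu\to\mu_0$ in probability. Also $N$ converges in law to a Poisson($d$) variable $N_\infty$, and $n\hat v_1=N(1-N/n)$. Hence, jointly with $N$, the statistic $T'$ converges in law to $N_\infty^{-1/2}\sum_{i\le N_\infty}U_i$, where $N_\infty$ is independent of the $U_i$ and empty sums are read as zero.

The $U_i$ are i.i.d., bounded and non-lattice. Esseen's expansion [Feller, 1971, Section XVI.4, Theorem 1] states that, uniformly in $t$,
$$P\Big(m^{-1/2}\sum_{i\le m}U_i\le t\Big)=\Phi(t)+\frac{\kappa_3(1-t^2)\Phi'(t)}{6\sqrt m}+o(m^{-1/2}).$$
Integrating over $[-1,1]$ gives
$$\mathbb Ef\Big(m^{-1/2}\sum_{i\le m}U_i\Big)-\mathbb Ef(Z)=-\frac{\kappa_3\Phi'(1)}{3\sqrt m}+o(m^{-1/2}).$$
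Finally, $N_\infty\in[d/2,2d]$ except with probability $O(1/d)$. Therefore
$$\liminf_{n\to\infty}\Delta(T_1)\ge\frac{\kappa_3\Phi'(1)}{3\sqrt{2d}}-o(d^{-1/2})\qquad(d\to\infty).\qquad∎$$
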